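\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calC}{\mathcal C}
\newcommand{\calF}{\mathcal F}
\newcommand{\calP}{\mathcal P}
\newcommand{\calX}{\mathcal X}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bkl}{\operatorname{kl}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\dd}{\mathrm d}
\newcommand{\nKL}{n_{\rm KL}}
\newcommand{\rKL}{\rho_{\rm KL}}

\title{\LARGE A Dimension-Free Stein Lemma and the Asymmetry\\ of Errors in Minimax Testing}
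\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test with level $\alpha$ and type II error $\beta$ forces both Kullback--Leibler divergences between null and alternative mixtures to be large. We prove a converse for independent sampling. Consider two classes of distributions such that the likelihood ratio of an alternative to a null is at most $B$ for one observation. If $\log(eB)\log(e/\beta)$ is small relative to $\log(1/\alpha)$ and $\beta$ stays away from one, then the minimax sample complexity is, to first order, the sample size at which the least mixture divergence reaches $\log(1/\alpha)$. The remainder is nonasymptotic, has the optimal order, and does not depend on the dimension, size or geometry of the classes. A moment condition can replace boundedness at a logarithmic cost. It follows that, when the likelihood ratios are bounded by $B$ in both directions, exchanging the two error targets changes the sample complexity by at most a factor of order $\log(eB)$, and this is sharp. For goodness-of-fit testing with norm separation in a convex model, no bound on likelihood ratios is needed. At a fixed level, the reverse mixture divergence gives the critical radius with its exact constant as $\beta\to0$, and lowering the level to $\beta$ costs only a universal factor.
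\end{abstract}

\section{Introduction}

\subsection{Two questions about prescribed errors}

Let $X_1,\dots,X_n$ be independent with a common law in a null class $\calP_0$ or an alternative class $\calP_1$. An \emph{$(\alpha,\beta)$-test} is a possibly randomized test whose type I error is at most $\alpha$ throughout $\calP_0$ and whose type II error is at most $\beta$ throughout $\calP_1$. Write $n_*(\alpha,\beta)$ for the least $n\ge1$ at which one exists. By data processing, when $\alpha+\beta<1$ such a test requires
\begin{equation}
\label{eq:kim}
\KL(Q_1\|Q_0)\ge\bkl(1-\beta\|\alpha),
\qquad
\KL(Q_0\|Q_1)\ge\bkl(1-\alpha\|\beta)
\end{equation}
for all mixtures $Q_0$ and $Q_1$ of null and alternative laws of the sample. Here $\bkl$ is the Kullback--Leibler (KL) divergence between Bernoulli laws. \citet{Kim2026} developed this binary reduction into a method for minimax lower bounds and matched it, up to constants, in Gaussian sequence, multinomial and H\"older models. All the resulting rates depend on the errors only through $\log(1/\alpha)+\log(1/\beta)$.

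This raises two questions. Is the reduction sharp in general, or only in well-understood examples? And how differently can the two errors enter the answer? The second question is left open in the discussion of \citet{Kim2026}.

Both have answers for simple hypotheses. Stein's lemma \citep{Chernoff1956} and its refinement by \citet{Strassen1962} show that the KL divergence gives the exact first-order sample size as one error vanishes. \citet{PensiaJogLoh2024} determine the sample complexity for unequal errors up to constants. For composite hypotheses, error exponents are usually studied with the classes held fixed \citep{MosonyiSzilagyiWeiner2022}, and \citet{DegenneSerre2026} prove a Stein lemma with strong converse for a composite null. \citet{VeraEsposito2026} give finite-sample bounds whose achievability part assumes that both classes are convex, so that a single pair of laws governs the problem.

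These results do not reach high-dimensional minimax problems, where the alternative surrounds the null and mixtures are much harder to detect than individual laws. There, high-confidence rates \citep{Diakonikolas2018,Diakonikolas2021} and sharp constants \citep{IngsterSuslina2003,HuangMeyn2013,GuptaPrice2022} have mostly been found one model at a time. An exception is the Gaussian shift model with a simple null, where \citet{ZhengWang2026} show that the optimized second moment determines the detection radius of any set of directions up to a constant factor.

\subsection{A converse to the binary reduction}

Let $\nKL(\alpha)$ be the least $n$ at which all pairs of finite mixtures satisfy $\KL(Q_1\|Q_0)\ge\log(1/\alpha)$. Suppose that $P_1\le BP_0$ for every alternative $P_1$ and null $P_0$. Our main result, Theorem~\ref{thm:stein}, gives for $\beta\le1/2$
\begin{equation}
\label{eq:intro}
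\frac{n_*(\alpha,\beta)}{\nKL(\alpha)}=1+O(\sqrt x+x),
\qquad
x=\frac{\log(eB)\log(e/\beta)}{\log(1/\alpha)},
\end{equation}
with a universal implied constant. Both classes may be composite and nonconvex, and both may vary with $\alpha$. For fixed $\beta$, the condition $x\to0$ says that no single observation can supply a noticeable fraction of the evidence needed for rejection.

The dependence on $B$ in \eqref{eq:intro} is optimal, and it yields a sharp answer to the second question:
\[
n_*(\delta,\delta)\le C\log(eB)\,n_*(\delta,1/4),\qquad \delta\le1/4.
\]
For the critical radius in goodness-of-fit testing, one direction of these statements holds without any assumption on likelihood ratios (Theorem~\ref{thm:radius}). That direction covers the regime of a conventional level and a vanishing type II error.

The usual proof of Stein's lemma is unavailable, because the log-likelihood ratio of two mixtures need not concentrate. We use a few extra observations to replace it by a statistic with a light lower tail. The tool for this is reverse hypercontractivity \citep{Borell1982,MosselOleszkiewiczSen2013}. Its use for strong converses is due to \citet{LiuVanHandelVerdu2020}, whose remainder for simple hypotheses has order $\sqrt{nB}$. In high dimension this can far exceed the mixture divergence itself. \citet{NagdaWein2026} use it to boost tests in Gaussian models at a slightly larger signal strength, where adding noise keeps one inside the model.

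Under independent sampling, the corresponding operation would resample observations from their own law, which is unknown. Our main new step is a statistic, built from a tensor product of quadratic forms, that dominates a resampled statistic for every alternative at once and still has a small null expectation. The second ingredient is a reverse hypercontractive inequality for resampling from the wrong law, with only a logarithmic loss in the density ratio.

\section{From mixture divergences to tests}
\label{sec:transfer}

A \emph{problem} is a pair $\calC=(\calC_0,\calC_1)$ of classes of laws for the entire data set. Throughout the paper, the laws in a problem are dominated by a common $\sigma$-finite measure. Tests are measurable functions with values in $[0,1]$, we write $Pg=\int g\,\dd P$, and inequalities between measures are setwise. The letters $c$ and $C$ denote positive universal constants. Define
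\[
D(\calC)=\inf\{\KL(Q_1\|Q_0):Q_0\in\conv\calC_0,\ Q_1\in\conv\calC_1\},
\]
where $\conv$ denotes the set of finite mixtures and $\inf\emptyset=\infty$.

Let $0<r\le1/3$. We call $\calC$ an \emph{$r$-enhancement} of another problem $\calC'$ if there are maps $P\mapsto P'$ from $\calC_i$ to $\calC_i'$, $i=0,1$, with the following property. For all finite $\calF_i\subseteq\calC_i$ and every test $\phi$ on the sample space of $\calC'$, there is a bounded statistic $S\ge0$ such that
\begin{equation}
\label{eq:enhance}
PS\le P'\phi\quad(P\in\calF_0),
\qquad
PS^{-r}\le\frac{e}{P'\phi}\quad(P\in\calF_1).
\end{equation}
In our applications, $\calC$ has slightly more observations or slightly more separation than $\calC'$.

\begin{theorem}[Transfer between divergences and tests]
\label{thm:transfer}
Let $\calC$ be an $r$-enhancement of $\calC'$, and let $\alpha,\beta\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
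\item If $D(\calC')\ge\log(1/\alpha)+3r^{-1}\log(e/\beta)$, then $\calC$ has an $(\alpha,\beta)$-test.
\item If $\calC'$ has an $(\alpha,\beta)$-test, then $D(\calC)\ge\log(1/\alpha)-r^{-1}\log\{e/(1-\beta)\}$.
\end{enumerate}
\end{theorem}

The proof uses a finite version of the duality for growth-optimal e-variables of \citet{GrunwaldDeHeideKoolen2024}; see Appendix~\ref{app:duality}.

\begin{lemma}[Duality]
\label{lem:duality}
If $\calC_0$ and $\calC_1$ are finite and nonempty and $L<D(\calC)$, there is a bounded measurable $g$ with $Pe^g\le1$ for all $P\in\calC_0$ and $Pg\ge L$ for all $P\in\calC_1$. Conversely, the existence of such a $g$ implies $D(\calC)\ge L$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
We may assume that the classes are nonempty.

(i) By domination, the set of tests is weak-$*$ compact in $L^\infty$, and each error constraint is weak-$*$ closed. It therefore suffices to treat finite subclasses $\calF_0,\calF_1$. Apply Lemma~\ref{lem:duality} to their images in $\calC'$ with $L=\log(1/\alpha)+3r^{-1}\log(e/\beta)-1$, obtaining $g$. For $k\in\mathbb Z$, let $S_k$ be the statistic that \eqref{eq:enhance} associates with the test $\mathbf 1\{g\ge k\}$, and put
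\[
T=\sum_{k\in\mathbb Z}e^{k-1}S_k.
\]
For $P\in\calF_0$ we have $PT\le P'\sum_{k\le g}e^{k-1}\le P'e^g\le1$.

Fix $P\in\calF_1$ and let $m=PT^{-r}$. Since $T\ge e^{k-1}S_k$,
\[
m\le \frac{e^{1-r(k-1)}}{P'(g\ge k)}\qquad(k\in\mathbb Z),
\]
and in particular $m<\infty$. If $m>0$, taking $k=\lfloor t\rfloor$ gives $P'(g\ge t)\le e^{-r(t-t_0)}$ for all real $t$, where $t_0=2+(1-\log m)/r$. Integrating this tail gives $P'g\le t_0+1/r$. Thus in all cases
\begin{equation}
\label{eq:epower}
PT^{-r}\le\exp(2+2r-rP'g).
\end{equation}
Reject when $T\ge1/\alpha$. By Markov's inequality the level is at most $\alpha$, and the type II error is at most
\[
\alpha^{-r}\exp(2+2r-rL)=e^{3r-1}\beta^3\le\beta.
\]

(ii) Let $Q_0,Q_1$ be finite mixtures, and apply \eqref{eq:enhance} to their components and the given test. Then $Q_0S\le\alpha$ and $Q_1S^{-r}\le e/(1-\beta)$. The Donsker--Varadhan and Jensen inequalities yield
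\[
\KL(Q_1\|Q_0)\ge Q_1\log S-\log Q_0S\ge-\frac1r\log Q_1S^{-r}+\log\frac1\alpha,
\]
which proves the claim.
\end{proof}

\section{Sample complexity under independent sampling}
\label{sec:iid}

\subsection{Model and notation}

Let $\calP_0,\calP_1$ be nonempty classes of laws on a measurable space $\calX$. Write $P^n$ for the $n$-fold product and $\calP_i^n=\{P^n:P\in\calP_i\}$. Put
\[
D_n=D(\calP_0^n,\calP_1^n),
\qquad
\nKL(\alpha)=\inf\{n\ge1:D_n\ge\log(1/\alpha)\}.
\]
Our remainders are expressed through
\[
\omega_\Lambda(\alpha,\beta)=\left\{\frac{\Lambda\log(e/\beta)}{\log(1/\alpha)}\right\}^{1/2}.
\]
A lower bound with a nonpositive prefactor is understood to be vacuous.

\subsection{Bounded likelihood ratios}

Our first assumption is one-sided: for some $B\ge1$,
\begin{equation}
\label{eq:bounded}
P_1\le BP_0\qquad\text{for all }P_0\in\calP_0,\ P_1\in\calP_1.
\end{equation}
Alternative densities are allowed to vanish. For the uniform null on $d$ points, every alternative class satisfies \eqref{eq:bounded} with $B=d$.

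\begin{theorem}[Dimension-free Stein lemma]
\label{thm:stein}
Assume \eqref{eq:bounded}, and let $\Lambda=\log(eB)$. For all $\alpha,\beta\in(0,1)$,
\begin{equation}
\label{eq:stein}
\{1-100\,\omega_\Lambda(\alpha,1-\beta)\}\,\nKL(\alpha)
\le n_*(\alpha,\beta)\le
\{1+100\,\omega_\Lambda(\alpha,\beta)\}^2\,\nKL(\alpha).
\end{equation}
\end{theorem}

Consider any sequence of problems with $\nKL(\alpha)<\infty$ and $\log(eB)=o(\log(1/\alpha))$, and fix $\varepsilon\in(0,1)$. By \eqref{eq:stein}, the minimax power at level $\alpha$ tends to zero with $(1-\varepsilon)\nKL(\alpha)$ observations and to one with $(1+\varepsilon)\nKL(\alpha)$ observations. Every such problem therefore has a sharp threshold, located by a convex program over priors. Exchanging the two classes gives the corresponding result for a small type II error, with the reverse divergence, when $P_0\le BP_1$.

The theorem follows from Theorem~\ref{thm:transfer}, the monotonicity of $D_n/n$, and the next construction. Both proofs are in Appendix~\ref{app:iid}.

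\begin{proposition}[Regularization by extra observations]
\label{prop:regularize}
Let $N>n\ge1$, let $\mu$ be a measure on $\calX$ of mass at most one, and let $\phi$ be a test on $\calX^n$. There is a bounded statistic $S\ge0$ on $\calX^N$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every law $P\ge\mu$ satisfies $P^NS\le P^n\phi$.
\item For every law $P$ with a density $f$ with respect to $\mu$, every $B\ge1$, and $0<r\le(N-n)/\{30N\log(eB)\}$,
\[
P^NS^{-r}\le\frac{2}{P^n\phi}\exp\left\{N\int_{\{f>B\}}(2f)^{4r}\,\dd P\right\}.
\]
\end{enumerate}
\end{proposition}

The extra observations cannot be dispensed with. Appendix~\ref{app:example} gives problems with $B=3/2$ in which $D_n\to\infty$, although no $(0.05,0.05)$-test exists at sample size $n$.

\subsection{Unbounded likelihood ratios}

Since $B$ enters only through its logarithm, a moment condition is enough.

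\begin{theorem}[Stein lemma under a moment condition]
\label{thm:moment}
Let $\gamma\in(0,1]$ and $M\ge1$. Suppose that a measure $\mu$ satisfies $\mu\le P$ for all $P\in\calP_0$, and that every $P\in\calP_1$ is absolutely continuous with respect to $\mu$, with
\[
\int\left(\frac{\dd P}{\dd\mu}\right)^\gamma\dd P\le M^\gamma.
\]
Let $\alpha,\beta\in(0,1)$ and $\nKL(\alpha)<\infty$, and set $\Lambda=9\log(eM)+9\gamma^{-1}\log\{e\,\nKL(\alpha)\}$. Then the lower bound in \eqref{eq:stein} holds, and the upper bound holds whenever $100\,\omega_\Lambda(\alpha,\beta)\le1$.
\end{theorem}

For a simple null one takes $\mu=P_0$, and the assumption bounds a R\'enyi divergence for one observation. If that bound and $\gamma$ are fixed, the threshold is sharp as soon as $\alpha$ decays faster than every power of the sample size.

\section{Asymmetry between the two errors}
\label{sec:asymmetry}

Theorem~\ref{thm:stein} remains informative when the two error logarithms are comparable. It then limits how different their costs can be.

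\begin{theorem}[The asymmetry is at most logarithmic]
\label{thm:asymmetry}
Assume \eqref{eq:bounded}. For $\alpha,\beta\in(0,1/4]$,
\begin{equation}
\label{eq:asymmetry}
\frac14\nKL(\alpha)\le n_*(\alpha,1/4)\le n_*(\alpha,\beta)\le
C\left\{1+\log(eB)\frac{\log(1/\beta)}{\log(1/\alpha)}\right\}\nKL(\alpha).
\end{equation}
If \eqref{eq:bounded} also holds with the classes exchanged, then with $\delta=\min\{\alpha,\beta\}$,
\[
n_*(\alpha,\beta)\le n_*(\delta,\delta)\le C\log(eB)\,n_*(\alpha,\beta).
\]
\end{theorem}

Under \eqref{eq:bounded}, a test with level $\alpha$ and power $3/4$ can thus be upgraded to type II error $\alpha^{1/\log(eB)}$ at a universal multiplicative cost. If the likelihood ratios are bounded above and below by constants, the rate depends on the errors only through $\log(1/\alpha)+\log(1/\beta)$, whatever the classes are. For simple hypotheses the factor $\log(eB)$ reflects the classical comparison between KL divergence and squared Hellinger distance \citep{BirgeMassart1998}. Applied directly to mixtures, that comparison would lose a factor of order $n\log B$.

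The next result shows that none of the remainders can be improved in order.

\begin{proposition}[Optimality]
\label{prop:sharp}
Let $B\ge2$, $\Lambda=\log(eB)$, $\calP_0=\{\Bern(1/(2B))\}$ and $\calP_1=\{\Bern(1/2)\}$, so that \eqref{eq:bounded} holds in both directions.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha\le\min\{1/4,1/B\}$ and $\beta\le1/4$, then
\[
n_*(\alpha,\beta)\ge c\,\omega_\Lambda(\alpha,\beta)^2\,\nKL(\alpha),
\qquad
n_*(1/4,\alpha)\ge c\Lambda\,n_*(\alpha,1/4).
\]
\item If $\beta\le1/4$ and $\alpha$ is sufficiently small, depending on $B$ and $\beta$, then
\[
\frac{n_*(\alpha,\beta)}{\nKL(\alpha)}\ge1+c\,\omega_\Lambda(\alpha,\beta),
\qquad
\frac{n_*(\alpha,1-\beta)}{\nKL(\alpha)}\le1-c\,\omega_\Lambda(\alpha,\beta).
\]
\end{enumerate}
\end{proposition}

Appendix~\ref{app:asymmetry} proves both results. It also shows that the term $\log\nKL(\alpha)$ in Theorem~\ref{thm:moment} cannot be dropped.

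\section{Critical radii in goodness-of-fit testing}
\label{sec:radius}

Now fix $n$, and let the alternatives $\calP_1(\rho)$ decrease as the separation $\rho>0$ increases. We call the family \emph{star-shaped about} a law $\nu$ if, for all $t\in(0,1)$ and $\rho>0$,
\[
P\in\calP_0\ \Longrightarrow\ tP+(1-t)\nu\in\calP_0,
\qquad
P\in\calP_1(\rho)\ \Longrightarrow\ tP+(1-t)\nu\in\calP_1(t\rho).
\]
The main example is $\calP_0=\{\nu\}$ and $\calP_1(\rho)=\{P\in\calP:\|P-\nu\|\ge\rho\}$, for any convex model $\calP\ni\nu$ and any seminorm. This includes total variation, $L_p$, Kolmogorov, $1$-Wasserstein and kernel distances. It also includes the multinomial and H\"older problems of \citet{Kim2026}. Define
\begin{align*}
\rho_*(\alpha,\beta)&=\inf\{\rho>0:(\calP_0^n,\calP_1(\rho)^n)\text{ has an }(\alpha,\beta)\text{-test}\},\\
\widetilde D(\rho)&=\inf\{\KL(Q_0\|Q_1):Q_0\in\conv\calP_0^n,\ Q_1\in\conv\calP_1(\rho)^n\},\\
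\rKL(\beta)&=\inf\{\rho>0:\widetilde D(\rho)\ge\log(1/\beta)\}.
\end{align*}

\begin{theorem}[Exact critical radius]
\label{thm:radius}
Suppose that the family is star-shaped about $\nu$ and that $P\le B\nu$ for all $P\in\calP_0$. Let $\Lambda=\log(eB)$, so that $\Lambda=1$ is allowed when $\calP_0=\{\nu\}$. For all $n\ge1$ and $\alpha,\beta\in(0,1)$,
\[
\{1-100\,\omega_\Lambda(\beta,1-\alpha)\}\,\rKL(\beta)
\le\rho_*(\alpha,\beta)\le
\{1+100\,\omega_\Lambda(\beta,\alpha)\}^2\,\rKL(\beta).
\]
\end{theorem}

The alternatives need not even be absolutely continuous with respect to $\nu$. At a fixed level, $\rho_*(\alpha,\beta)=\{1+o(1)\}\rKL(\beta)$ as $\beta\to0$, uniformly over the simple null, the convex model, the seminorm and the sample size. Composite nulls are also covered. An example is two-sample testing with a fair random group label, densities on $[0,1]^q$ bounded by $B$, and separation measured by a seminorm of the difference of the two densities.

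\begin{corollary}[The type II error is the more expensive one]
\label{cor:free}
If the family is star-shaped about $\nu$ and $\calP_0=\{\nu\}$, then for $0<\beta\le\alpha\le1/4$,
\[
\tfrac14\rKL(\beta)\le\rho_*(1/4,\beta)\le\rho_*(\alpha,\beta)\le\rho_*(\beta,\beta)\le C\rKL(\beta).
\]
\end{corollary}

In goodness-of-fit testing, asymmetry in the rate can therefore go in only one direction. That direction does occur: for $\nu=\Bern(0)$ and alternatives $\Bern(p)$ with $p\ge\rho$, the radius has order $\min\{1,\log(1/\beta)/n\}$ for all $\alpha,\beta\le1/4$.

\citet{Kim2026} also notes that a classical prior may control only one of the two divergences. For goodness of fit this can always be repaired by halving the perturbation. The inequality below is the entropic form of ordinary reverse hypercontractivity.

\begin{proposition}[One direction controls both]
\label{prop:jeffreys}
Let $Q=\int P^n\,\Pi(\dd P)$ and $Q_{1/2}=\int\{(P+\nu)/2\}^n\,\Pi(\dd P)$ for a prior $\Pi$. Then
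\[
\KL(\nu^n\|Q_{1/2})+\KL(Q_{1/2}\|\nu^n)\le11\KL(Q\|\nu^n).
\]
\end{proposition}

The proofs for this section are in Appendix~\ref{app:radius}.

\section{Discussion}

In the settings above, the least directed mixture divergence characterizes minimax testing to first order when one error logarithm dominates the other. Finding a sharp constant then reduces to evaluating $D_n$ or $\widetilde D(\rho)$, with no test to construct. For a simple null and a prior $\Pi$, the divergence in $D_n$ equals $n\int\KL(P\|P_0)\,\Pi(\dd P)$ minus the mutual information between $P$ and the sample. Information calculations therefore translate into testing thresholds. There is also a consequence for e-variables. A large expected logarithm does not by itself control the type II error \citep{Forre2026}, but under \eqref{eq:bounded}, inequality \eqref{eq:epower} shows that it does so for a modified e-variable based on slightly more data.

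Several limitations remain. The characterization is variational, and the tests are not claimed to be computationally efficient. When $\log(1/\alpha)$ and $\log(1/\beta)$ are comparable, Proposition~\ref{prop:sharp} shows that $\nKL(\alpha)$ cannot give the exact constant in general. We have not tried to optimize the numerical constants.

\begin{thebibliography}{99}

\bibitem[Birg\'e and Massart(1998)]{BirgeMassart1998}
L.~Birg\'e and P.~Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli}, 4:329--375, 1998.

\bibitem[Borell(1982)]{Borell1982}
C.~Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180:225--234, 1982.

\bibitem[Chernoff(1956)]{Chernoff1956}
H.~Chernoff. Large-sample theory: parametric case. \emph{Ann. Math. Statist.}, 27:1--22, 1956.

\bibitem[Degenne and Serr\'e(2026)]{DegenneSerre2026}
R.~Degenne and G.~Serr\'e. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

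\bibitem[Diakonikolas et~al.(2018)]{Diakonikolas2018}
I.~Diakonikolas, T.~Gouleakis, J.~Peebles, and E.~Price. Sample-optimal identity testing with high probability. In \emph{ICALP}, 2018.

\bibitem[Diakonikolas et~al.(2021)]{Diakonikolas2021}
I.~Diakonikolas, T.~Gouleakis, D.~M. Kane, J.~Peebles, and E.~Price. Optimal testing of discrete distributions with high probability. In \emph{STOC}, 2021.

\bibitem[Fan(1953)]{Fan1953}
K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39:42--47, 1953.

\bibitem[Finner(1992)]{Finner1992}
H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20:1893--1901, 1992.

\bibitem[Forr\'e(2026)]{Forre2026}
P.~Forr\'e. The type-II error of test supermartingales: e-power versus the Chernoff--Stein exponent. arXiv:2609.27765, 2026.

\bibitem[Gr\"unwald et~al.(2024)]{GrunwaldDeHeideKoolen2024}
P.~Gr\"unwald, R.~de~Heide, and W.~Koolen. Safe testing. \emph{J. R. Stat. Soc. Ser. B}, 86:1091--1128, 2024.

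\bibitem[Gupta and Price(2022)]{GuptaPrice2022}
S.~Gupta and E.~Price. Sharp constants in uniformity testing via the Huber statistic. In \emph{COLT}, 2022.

\bibitem[Han(1978)]{Han1978}
T.~S. Han. Nonnegative entropy measures of multivariate symmetric correlations. \emph{Inform. Control}, 36:133--156, 1978.

\bibitem[Huang and Meyn(2013)]{HuangMeyn2013}
D.~Huang and S.~Meyn. Generalized error exponents for small sample universal hypothesis testing. \emph{IEEE Trans. Inform. Theory}, 59:8157--8181, 2013.

\bibitem[Ingster and Suslina(2003)]{IngsterSuslina2003}
Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Jogdeo and Samuels(1968)]{JogdeoSamuels1968}
K.~Jogdeo and S.~M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. \emph{Ann. Math. Statist.}, 39:1191--1195, 1968.

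\bibitem[Kim(2026)]{Kim2026}
I.~Kim. High-confidence minimax testing with prescribed errors. arXiv:2606.31593, 2026.

\bibitem[Liu et~al.(2020)]{LiuVanHandelVerdu2020}
J.~Liu, R.~van Handel, and S.~Verd\'u. Second-order converses via reverse hypercontractivity. \emph{Math. Stat. Learn.}, 2:103--163, 2020.

\bibitem[Mosonyi et~al.(2022)]{MosonyiSzilagyiWeiner2022}
M.~Mosonyi, Z.~Szil\'agyi, and M.~Weiner. On the error exponents of binary state discrimination with composite hypotheses. \emph{IEEE Trans. Inform. Theory}, 68:1032--1067, 2022.

\bibitem[Mossel et~al.(2013)]{MosselOleszkiewiczSen2013}
E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.}, 23:1062--1097, 2013.

\bibitem[Nagda and Wein(2026)]{NagdaWein2026}
A.~Nagda and A.~S. Wein. From weak to strong testing in Gaussian models. arXiv:2609.36050, 2026.

\bibitem[Pensia et~al.(2024)]{PensiaJogLoh2024}
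A.~Pensia, V.~Jog, and P.-L. Loh. The sample complexity of simple binary hypothesis testing. In \emph{COLT}, 2024.

\bibitem[Strassen(1962)]{Strassen1962}
V.~Strassen. Asymptotische Absch\"atzungen in Shannons Informationstheorie. In \emph{Trans. Third Prague Conf. Information Theory}, pages 689--723, 1962.

\bibitem[Vera-Sig\"uenza and Esposito(2026)]{VeraEsposito2026}
E.~Vera-Sig\"uenza and A.~R. Esposito. Finite sample bounds for composite hypothesis testing. arXiv:2608.28068, 2026.

\bibitem[Zheng and Wang(2026)]{ZhengWang2026}
Z.~Zheng and Y.~Wang. Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594, 2026.

\end{thebibliography}

\appendix

\section{Duality and growth of the least divergence}
\label{app:duality}

\begin{proof}[Proof of Lemma~\ref{lem:duality}]
We have $\KL(Q_1\|Q_0)=\sup_g\{Q_1g-Q_0e^g+1\}$, with the supremum over bounded measurable $g$. This gives the converse statement. The expression in braces is concave in $g$. It is affine and continuous in the mixture weights, which range over a compact convex set. By the minimax theorem of \citet{Fan1953}, some bounded $g_0$ therefore satisfies
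\[
\min_{P\in\calC_1}Pg_0-Z+1\ge L,\qquad Z=\max_{P\in\calC_0}Pe^{g_0}.
\]
Take $g=g_0-\log Z$ and use $\log Z\le Z-1$.
\end{proof}

We next use the generalized H\"older inequality of \citet{Finner1992}. Suppose that $f_I\ge0$ depends only on the coordinates in $I\subseteq\{1,\dots,N\}$, and that weights $c_I\ge0$ satisfy $\sum_{I\ni i}c_I=1$ for every $i$. Then
\begin{equation}
\label{eq:finner}
P^N\prod_If_I^{c_I}\le\prod_I(P^Nf_I)^{c_I}.
\end{equation}
For a simple null, part (i) below is a form of the inequality of \citet{Han1978}.

\begin{lemma}[Growth]
\label{lem:growth}
(i) The ratio $D_n/n$ is nondecreasing in $n$. (ii) For a star-shaped family, $\widetilde D(\rho)/\rho$ is nondecreasing in $\rho$.
\end{lemma}

\begin{proof}
(i) Let $N>n$ and $L<D_n$. Fix finite nonempty subclasses of $\calP_0$ and $\calP_1$, and let $g$ be given by Lemma~\ref{lem:duality} for their $n$-fold products. Put
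\[
\tilde g(x)=\binom{N-1}{n-1}^{-1}\sum_{|I|=n}g(x_I),\qquad x\in\calX^N.
\]
By \eqref{eq:finner}, $P^Ne^{\tilde g}\le1$ for the chosen nulls. For the chosen alternatives, $P^N\tilde g\ge(N/n)L$. The subclasses were arbitrary, so $D_N\ge(N/n)L$.

(ii) Let $t\in(0,1)$ and $L<\widetilde D(t\rho)$, and write $P_t=tP+(1-t)\nu$. We may assume that $\calP_1(\rho)$ is nonempty. Fix finite nonempty $\calF_0\subseteq\calP_0$ and $\calF_1\subseteq\calP_1(\rho)$. Lemma~\ref{lem:duality}, with the classes exchanged, gives a bounded $g$ with $P_t^ne^g\le1$ for $P\in\calF_1$ and $P_t^ng\ge L$ for $P\in\calF_0$.

For $I\subseteq\{1,\dots,n\}$, let $f_I$ be $e^g$ with the coordinates outside $I$ integrated against $\nu$. Put $w_I=t^{|I|}(1-t)^{n-|I|}$ and $\tilde g=t^{-1}\sum_Iw_I\log f_I$. Since $\sum_{I\ni i}w_I=t$, inequality \eqref{eq:finner} and the arithmetic--geometric mean inequality give, for $P\in\calF_1$,
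\[
P^ne^{\tilde g}\le\Bigl(\sum_Iw_IP^nf_I\Bigr)^{1/t}=(P_t^ne^g)^{1/t}\le1.
\]
For $P\in\calF_0$, Jensen's inequality gives $P^n\tilde g\ge t^{-1}P_t^ng\ge L/t$. Hence $\widetilde D(\rho)\ge L/t$.
\end{proof}

\section{Reverse hypercontractivity with mismatched resampling}
\label{app:rhc}

For $P=\nu$, the next lemma is contained, with a better constant, in the work of \citet{MosselOleszkiewiczSen2013}. We need the logarithmic dependence on $B$ when $P\ne\nu$.

\begin{lemma}[Mismatched resampling]
\label{lem:rhc}
Let $P\ll\nu$ be probability measures with $h=\dd P/\dd\nu$. Let $\eta\in(0,1)$, $B\ge1$ and $0<r\le\eta/\{5\log(eB)\}$, and put
\[
K(x,\cdot)=(1-\eta)\delta_x+\eta\nu,
\qquad
R=(1-\eta)P+\eta\nu,
\qquad
\Delta=\int_{\{h>B\}}h^{4r}\,\dd P.
\]
For every $N\ge1$ and every bounded measurable $g\ge0$ of $N$ variables,
\[
P^N(K^{\otimes N}g)^{-r}\le\frac{e^{N\Delta}}{R^Ng^r}.
\]
\end{lemma}

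\begin{proof}
Write $\tau=1-\eta$ and $\Lambda=\log(eB)$. For $z>0$, define
\[
\psi(z)=(\tau z+\eta)^{-r}-1+\tau(z^r-1),
\qquad
\chi(z)=1+r(z-1)-z^r.
\]
Both vanish at $z=1$, and $\chi\ge0$ by concavity of $z^r$.

\medskip\noindent\textit{A scalar inequality.}
We claim that for all $z>0$ and $s\ge0$,
\begin{equation}
\label{eq:scalar}
s\psi(z)-\eta\chi(z)\le s^{1+4r}\mathbf 1\{s>B\}.
\end{equation}
With $y=\tau z+\eta$,
\[
\psi'(z)=r\tau z^{r-1}(1-z^{1-r}y^{-1-r}).
\]
If $z\le1$, then $y^{1+r}\ge z^{\tau(1+r)}\ge z^{1-r}$, because $y\ge z^\tau$ and $\tau(1+r)\le1-r$. Thus $\psi'\ge0$ and $\psi\le0$ on $(0,1]$, and \eqref{eq:scalar} holds there.

Let $z=e^t$ with $t\ge0$. Then $\log y=t+\log\{1-\eta(1-e^{-t})\}\le t-\eta(1-e^{-t})$. Using $1-e^{-w}\le w$ and $r\le1/2$, we obtain
\begin{equation}
\label{eq:derivatives}
\psi'(z)\le rz^{r-1}\{2rt-\eta(1-e^{-t})\}_+,
\qquad
\chi'(z)\ge rz^{r-1}(e^{t/2}-1).
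\end{equation}
Moreover,
\[
\frac{2rt}{\eta}\le\frac45\cdot\frac{t}{2\Lambda}\le1-e^{-t}+\frac{e^{t/2}-1}{B}.
\]
For $t\le2\Lambda$, the second inequality follows from concavity of $1-e^{-t}$ and $1-e^{-2\Lambda}>4/5$. For $t\ge2\Lambda$, it follows from convexity of $e^{t/2}-1$ and $(e^\Lambda-1)/B>1$. Consequently $\psi'\le(\eta/B)\chi'$ on $[1,\infty)$. Hence $\psi\le(\eta/B)\chi$, which proves \eqref{eq:scalar} for $s\le B$.

Now let $s>B$. On $[1,s^4]$ we have $s\psi(z)\le sz^r\le s^{1+4r}$. For $z\ge s^4$,
\[
\eta(e^{t/2}-1)\ge\frac{\eta t}{2}e^{t/4}\ge\frac{\eta ts}{2}\ge2rts,
\]
so \eqref{eq:derivatives} shows that $s\psi-\eta\chi$ is nonincreasing there. This completes the proof of \eqref{eq:scalar}.

\medskip\noindent\textit{One coordinate.}
By adding a constant to $g$ and letting it decrease to zero, we may assume for the rest of the proof that $g$ is bounded away from zero. For $N=1$, scale $g$ so that $\nu g=1$. Then $Kg=\tau g+\eta$, and \eqref{eq:scalar} gives
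\[
P(Kg)^{-r}+Rg^r-2=\nu\{h\psi(g)-\eta\chi(g)\}\le\Delta.
\]
Therefore $P(Kg)^{-r}\cdot Rg^r\le(1+\Delta/2)^2\le e^\Delta$.

\medskip\noindent\textit{Tensorization.}
With the notation $\|g\|_{p,P}=(Pg^p)^{1/p}$, we have proved $\|Kg\|_{-r,P}\ge e^{-\Delta/r}\|g\|_{r,R}$. Assume the corresponding inequality for $N-1$ coordinates, and put $H(w)=\|g(\cdot,w)\|_{r,R^{N-1}}$. For each $x$,
\[
\|K^{\otimes N}g(\cdot,x)\|_{-r,P^{N-1}}
\ge e^{-(N-1)\Delta/r}\Bigl\|\int g(\cdot,w)K(x,\dd w)\Bigr\|_{r,R^{N-1}}
\ge e^{-(N-1)\Delta/r}KH(x).
\]
The second step is the reverse Minkowski inequality for $0<r<1$. Take $\|\cdot\|_{-r,P}$ in $x$ and apply the one-coordinate inequality to $H$.
\end{proof}

\section{Proofs for independent sampling}
\label{app:iid}

\subsection{Tensor products of quadratic forms}

A \emph{form} on bounded measurable functions is an expression $q(v)=\int(m_\xi v)^2\,\sigma(\dd\xi)$. Here $\sigma$ is a finite measure and $(m_\xi)$ is a measurable family of signed measures of uniformly bounded total variation. For forms $q_1,\dots,q_N$ and a bounded measurable function $F$ of $N$ variables, set
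\[
(q_1\otimes\dots\otimes q_N)(F)=\int\{(m_{1,\xi_1}\otimes\dots\otimes m_{N,\xi_N})F\}^2\prod_{i=1}^N\sigma_i(\dd\xi_i).
\]
Tensor products preserve order:
\begin{equation}
\label{eq:order}
q_i\le q_i'\ \text{for all }i\quad\Longrightarrow\quad q_1\otimes\dots\otimes q_N\le q_1'\otimes\dots\otimes q_N'.
\end{equation}
To see this, replace one factor at a time. For the $i$th factor, fix $\xi_j$ for $j\ne i$ and integrate $F$ against $m_{j,\xi_j}$ in those coordinates. Apply $q_i\le q_i'$ to the resulting function of one variable, and then integrate over the $\xi_j$.

\subsection{Proof of Proposition~\ref{prop:regularize}}

\begin{proof}
Put $\kappa=n/N$, $\eta=(1-\kappa)/3$ and $\tau=1-\eta$. Note that $\tau^2\ge1-2\eta\ge\kappa$.

\medskip\noindent\textit{Padding.}
Adjoin a blank symbol $*$ to $\calX$, and write $\bar P=\kappa P+(1-\kappa)\delta_*$ for a law $P$ on $\calX$. Define $F$ on $(\calX\cup\{*\})^N$ by applying $\phi$ to the first $n$ nonblank entries, with $F=0$ if there are fewer than $n$. A binomial distribution with integer mean has that mean as a median \citep{JogdeoSamuels1968}. Applying this to $\Bin(N,\kappa)$ gives
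\begin{equation}
\label{eq:padding}
\tfrac12P^n\phi\le\bar P^NF\le P^n\phi,
\qquad 0\le F\le1.
\end{equation}

\medskip\noindent\textit{The statistic.}
For a function $v$ on $\calX\cup\{*\}$, write $u=v-v(*)$. For $x\in\calX$ and a finite measure $\lambda$ on $\calX$, define the form
\[
q_x^\lambda(v)=\{v(*)+\kappa u(x)\}^2+2\kappa\eta\,u(x)^2+\kappa\eta\int u^2\,\dd\lambda.
\]
It is increasing in $\lambda$. If $\lambda\le P$, then $\kappa+3\eta=1$ implies
\begin{equation}
\label{eq:average}
\int q_x^\lambda(v)\,P(\dd x)\le v(*)^2+2\kappa v(*)Pu+\kappa Pu^2=\bar Pv^2.
\end{equation}
Define the bounded nonnegative statistic
\[
S(x_1,\dots,x_N)=(q_{x_1}^\mu\otimes\dots\otimes q_{x_N}^\mu)(F).
\]

\medskip\noindent\textit{Proof of (i).}
By Fubini's theorem, $P^NS$ is the $N$th tensor power of the form $\int q_x^\mu\,P(\dd x)$, evaluated at $F$. If $P\ge\mu$, then \eqref{eq:order}, \eqref{eq:average} and \eqref{eq:padding} give $P^NS\le\bar P^NF^2\le P^n\phi$.

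\medskip\noindent\textit{Proof of (ii).}
We may assume $P^n\phi>0$. The following objects depend on $P$ and are used only in the analysis. Let
\[
\dd\lambda=\min\{f/B,1\}\,\dd\mu,
\qquad
\nu=\tfrac12\lambda+\{1-\tfrac12\lambda(\calX)\}\delta_*,
\qquad
K(x,\cdot)=\tau\delta_x+\eta\nu,
\]
and let $R=\tau P+\eta\nu$. Then $\lambda\le\mu$ and $\lambda\le P$. For $w\in\calX\cup\{*\}$, define a signed measure $\ell_w$ by
\[
\ell_wv=v(*)+\frac\kappa\tau\{u(w)-\eta\,\nu u\}.
\]
When $w\sim K(x,\cdot)$, the mean of $\ell_wv$ is $v(*)+\kappa u(x)$. Its variance is at most
\[
\frac{\kappa^2}{\tau^2}\int\{u(w)-u(x)\}^2K(x,\dd w)
\le2\kappa\eta\{u(x)^2+\nu u^2\}
=2\kappa\eta\,u(x)^2+\kappa\eta\int u^2\,\dd\lambda,
\]
where we used $\kappa\le\tau^2$ and $u(*)=0$. Hence
\begin{equation}
\label{eq:dominate}
\int(\ell_wv)^2K(x,\dd w)\le q_x^\lambda(v)\le q_x^\mu(v).
\end{equation}
Averaging over $x\sim P$ and using \eqref{eq:average}, we also obtain
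\begin{equation}
\label{eq:moments}
\int\ell_wv\,R(\dd w)=\bar Pv,
\qquad
\int(\ell_wv)^2R(\dd w)\le\bar Pv^2.
\end{equation}

Let $G(w_1,\dots,w_N)=(\ell_{w_1}\otimes\dots\otimes\ell_{w_N})F$ and $\pi=\bar P^NF$. Taking tensor products in \eqref{eq:dominate} and \eqref{eq:moments} gives
\[
S\ge K^{\otimes N}(G^2),
\qquad
R^NG=\pi,
\qquad
R^NG^2\le\bar P^NF^2\le\pi.
\]
Since $r<1/2$, H\"older's inequality yields
\[
\pi^{2-2r}\le(R^N|G|)^{2-2r}\le(R^N|G|^{2r})(R^NG^2)^{1-2r},
\]
and therefore $R^N|G|^{2r}\ge\pi\ge P^n\phi/2$.

Finally, $P\ll\nu$, and $\dd P/\dd\nu=2\max\{B,f\}$ holds $P$-almost surely. Also
\[
r\le\frac{\eta}{10\log(eB)}\le\frac{\eta}{5\log(2eB)}.
\]
Lemma~\ref{lem:rhc}, applied to $G^2$ with $2B$ in place of $B$, now proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stein}}

\begin{proof}
Given finitely many nulls, let $\mu$ have density equal to the minimum of their densities. By \eqref{eq:bounded}, every alternative satisfies $P\le B\mu$, so the integral in Proposition~\ref{prop:regularize}(ii) vanishes. If $v\in(0,1]$ and $N\ge(1+v)n$, then $(N-n)/N\ge v/2$. With the maps $P^N\mapsto P^n$, it follows that
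\begin{equation}
\label{eq:iid-enhance}
(\calP_0^N,\calP_1^N)\text{ is an }r\text{-enhancement of }(\calP_0^n,\calP_1^n)\text{ for }r=\frac{v}{60\Lambda}.
\end{equation}
Write $a=\log(1/\alpha)$, $n_0=\nKL(\alpha)$, $x=\omega_\Lambda(\alpha,\beta)^2$ and $y=\omega_\Lambda(\alpha,1-\beta)^2$. If $n_0<\infty$, then $a\le D_{n_0}\le n_0\Lambda$, and hence
\begin{equation}
\label{eq:rounding}
xn_0\ge1,\qquad yn_0\ge1.
\end{equation}

\medskip\noindent\textit{Upper bound.}
Assume $n_0<\infty$, and set
\[
v=\min\{\sqrt x,1\},\qquad n=\lceil(1+180x/v)n_0\rceil,\qquad N=\lceil(1+v)n\rceil.
\]
By Lemma~\ref{lem:growth},
\[
D_n\ge(1+180x/v)a=a+3r^{-1}\log(e/\beta).
\]
Theorem~\ref{thm:transfer}(i) gives $n_*(\alpha,\beta)\le N$. Using $x/v\le\sqrt x+x$ and \eqref{eq:rounding},
\[
N\le(1+v)(1+180x/v)n_0+3\le(1+181\sqrt x+363x)n_0\le(1+100\sqrt x)^2n_0.
\]

\medskip\noindent\textit{Lower bound.}
Put $v=\sqrt y$ and $n=n_*(\alpha,\beta)$. We may assume $100v<1$ and $n<n_0$. Let $N=\lceil(1+v)n\rceil$. Theorem~\ref{thm:transfer}(ii) gives $D_N\ge(1-60v)a$. By Lemma~\ref{lem:growth}, $n_0\le\lceil N/(1-60v)\rceil<\infty$. Since $2\le2yn_0\le vn_0$,
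\[
(1-60v)n_0\le N+1\le(1+v)n+2\le n+2vn_0.
\]
Thus $n\ge(1-62v)n_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moment}}

\begin{proof}
Let $n_0=\nKL(\alpha)$, and define $B$ by $\log(eB)=\Lambda$. Then $B\ge M^2(4e^3n_0)^{2/\gamma}$. Any $r$ allowed in Proposition~\ref{prop:regularize} satisfies $4r\le\gamma/2$. For an alternative $P$ with $f=\dd P/\dd\mu$ and for $N\le4n_0$,
\[
N\int_{\{f>B\}}(2f)^{4r}\,\dd P\le2NB^{-\gamma/2}\int f^\gamma\,\dd P\le2e^{-3}.
\]
Since $2\exp(2e^{-3})\le e$, statement \eqref{eq:iid-enhance} holds whenever $N\le4n_0$. By Jensen's inequality, every pair satisfies $\KL(P_1\|P_0)\le\log M\le\Lambda$, so \eqref{eq:rounding} also holds. The preceding proof uses $N\le2n_0$ for the lower bound. For the upper bound it uses $N\le4n_0$ when $100\,\omega_\Lambda(\alpha,\beta)\le1$. It therefore applies without change.
\end{proof}

\subsection{The need for extra observations}
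\label{app:example}

Let $k=\bkl(3/4\|1/2)$ and $d=\lceil e^{nk}\rceil$. Under the null, an observation consists of $d$ independent fair bits. Under $P_j$, the $j$th bit has mean $3/4$ instead, for $j=1,\dots,d$. Then \eqref{eq:bounded} holds with $B=3/2$. Let $L_j$ be the likelihood ratio of $P_j^n$ to the null.

The event $\{\max_jL_j\ge de^{\sqrt n}\}$ has null probability at most $e^{-\sqrt n}$. By the central limit theorem for $\log L_j$, its probability under every alternative stays bounded away from zero as $n\to\infty$. Data processing gives $D_n\ge c\sqrt n$ for large $n$.

On the other hand, under $P_j^n$ the event $\{L_j\le d\}$ has probability tending to $1/2$. Independently, $\sum_{i\ne j}L_i\le2d$ with probability at least $1/2$. The likelihood ratio of the uniform mixture is thus at most $3$ with mixture probability at least $1/4-o(1)$. Every $(\alpha,\beta)$-test based on $n$ observations consequently satisfies $3\alpha+\beta\ge1/4-o(1)$.

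\section{Proofs for the asymmetry bounds}
\label{app:asymmetry}

For $\delta\le1/4$ we have
\begin{equation}
\label{eq:binary}
\bkl(3/4\|\delta)\ge\tfrac34\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:asymmetry}]
If an $(\alpha,1/4)$-test exists at sample size $n$, then \eqref{eq:kim} and \eqref{eq:binary} give $D_n\ge\frac14\log(1/\alpha)$. By Lemma~\ref{lem:growth}, $\nKL(\alpha)\le4n$. This is the first inequality in \eqref{eq:asymmetry}. The second is immediate, and the third follows from Theorem~\ref{thm:stein} and $\log(e/\beta)\le2\log(1/\beta)$.

In particular, $n_*(\delta,\delta)\le C\log(eB)\,n_*(\delta,1/4)$. If $\delta=\alpha$, the last assertion follows from $n_*(\delta,1/4)\le n_*(\alpha,\beta)$. If $\delta=\beta$, exchange the two classes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Under $P_1$, the log-likelihood ratio of one observation has mean and variance
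\[
D_1=\frac12\log\frac{B^2}{2B-1},\qquad V=\frac14\log^2(2B-1).
\]
For $B\ge2$ these are comparable to $\Lambda$ and $\Lambda^2$, with universal constants. With $a=\log(1/\alpha)$, we have $\nKL(\alpha)=\lceil a/D_1\rceil$.

(i) Since $a\ge\log B$, we have $\nKL(\alpha)\le Ca/\Lambda$, and Theorem~\ref{thm:stein} gives $n_*(\alpha,1/4)\le Ca/\Lambda$. Also $\KL(P_0\|P_1)\le\log2$. The second inequality in \eqref{eq:kim}, together with \eqref{eq:binary}, gives
\[
n_*(\alpha,\beta)\ge n_*(1/4,\beta)\ge\tfrac14\log(1/\beta)\qquad(\beta\le1/4).
\]
Both assertions follow, the second by taking $\beta=\alpha$.

(ii) Fix a type II error $b\in(0,1)$, and let $\alpha_n$ be the least level attainable with $n$ observations. The expansion of \citet{Strassen1962} states that
\[
\log(1/\alpha_n)=nD_1+\sqrt{nV}\,\Phi^{-1}(b)+O(\log n),
\]
where $\Phi$ is the standard normal distribution function. Inverting it gives, as $\alpha\to0$,
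\[
\frac{n_*(\alpha,b)}{\nKL(\alpha)}=1+\{\Phi^{-1}(1-b)+o(1)\}\Bigl(\frac{V}{D_1a}\Bigr)^{1/2}.
\]
Take $b=\beta$ and $b=1-\beta$. The claim follows from $V/D_1\ge c\Lambda$ and $\Phi^{-1}(1-\beta)\ge c\sqrt{\log(e/\beta)}$ for $\beta\le1/4$.
\end{proof}

For Theorem~\ref{thm:moment}, take $P_0=\Bern(p^2)$, $P_1=\Bern(p)$ and $\alpha=p\to0$. The moment condition holds with $\mu=P_0$, $\gamma=1$ and $M=2$, and $\nKL(\alpha)\sim1/p$. Since $\KL(P_0\|P_1)\le p$, \eqref{eq:kim} and \eqref{eq:binary} give $n_*(\alpha,e^{-8})\ge2/p$. The ratio $n_*/\nKL$ therefore does not tend to one, so the term $\log\nKL(\alpha)$ is needed.

\section{Proofs for goodness-of-fit testing}
\label{app:radius}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Consider the exchanged problem $\calC(\rho)=(\calP_1(\rho)^n,\calP_0^n)$. It satisfies $D(\calC(\rho))=\widetilde D(\rho)$, and it has a $(\beta,\alpha)$-test exactly when the original problem has an $(\alpha,\beta)$-test.

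Let $v\in(0,1]$, $\eta=v/(1+v)$ and $r=v/(60\Lambda)$. Put $P'=(1-\eta)P+\eta\nu$, and let $K$ be the kernel of Lemma~\ref{lem:rhc}. The map $P^n\mapsto(P')^n$ sends the classes of $\calC((1+v)\rho)$ into those of $\calC(\rho)$. For a test $\phi$, the statistic $S=K^{\otimes n}\phi$ satisfies $P^nS=(P')^n\phi$ for every law $P$. If $P\in\calP_0$, Lemma~\ref{lem:rhc} applies with $\Delta=0$ and gives
\[
P^nS^{-r}\le\frac1{(P')^n\phi^r}\le\frac1{(P')^n\phi}.
\]
Thus $\calC((1+v)\rho)$ is an $r$-enhancement of $\calC(\rho)$.

\medskip\noindent\textit{Upper bound.}
Let $x=\omega_\Lambda(\beta,\alpha)^2$ and $v=\min\{\sqrt x,1\}$. Take any $\rho_0>\rKL(\beta)$, and put $\rho=(1+180x/v)\rho_0$. Lemma~\ref{lem:growth} gives $\widetilde D(\rho)\ge\log(1/\beta)+3r^{-1}\log(e/\alpha)$. By Theorem~\ref{thm:transfer}(i),
\[
\rho_*(\alpha,\beta)\le(1+v)\rho\le(1+100\sqrt x)^2\rho_0.
\]
Let $\rho_0$ decrease to $\rKL(\beta)$.

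\medskip\noindent\textit{Lower bound.}
Let $v=\omega_\Lambda(\beta,1-\alpha)$, which we may assume is less than $1/100$. For any $\rho>\rho_*(\alpha,\beta)$, Theorem~\ref{thm:transfer}(ii) gives $\widetilde D((1+v)\rho)\ge(1-60v)\log(1/\beta)$. By Lemma~\ref{lem:growth}, $\rKL(\beta)\le(1+v)\rho/(1-60v)$, so $\rho\ge(1-61v)\rKL(\beta)$. Let $\rho$ decrease to $\rho_*(\alpha,\beta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
If $\rho>\rho_*(1/4,\beta)$, then \eqref{eq:kim} and \eqref{eq:binary} give $\widetilde D(\rho)\ge\frac14\log(1/\beta)$. Lemma~\ref{lem:growth} then gives $\rKL(\beta)\le4\rho$. The two middle inequalities hold by monotonicity in the level. The last follows from Theorem~\ref{thm:radius}, since $\omega_1(\beta,\beta)^2\le2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jeffreys}]
Use Lemma~\ref{lem:rhc} with $P=\nu$, $B=1$, $\eta=1/2$ and $r=1/10$, and note that $Q_{1/2}=QK^{\otimes n}$. Let $g$ be positive, bounded and bounded away from zero. The Jensen and Donsker--Varadhan inequalities give
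\[
-r\log Q_{1/2}g\le-rQ\log K^{\otimes n}g\le\KL(Q\|\nu^n)+\log\nu^n(K^{\otimes n}g)^{-r}.
\]
The last term is at most $-\log\nu^ng^r\le-r\nu^n\log g$. Hence $\nu^n\log g-\log Q_{1/2}g\le10\KL(Q\|\nu^n)$. Taking the supremum over $g$ gives $\KL(\nu^n\|Q_{1/2})\le10\KL(Q\|\nu^n)$. Data processing gives $\KL(Q_{1/2}\|\nu^n)\le\KL(Q\|\nu^n)$, and the two bounds add to the claim.
\end{proof}

\end{document}
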